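\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\adv}{\mathsf{adv}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\MCE}{\mathrm{MCE}}
\newcommand{\SO}{\mathrm{MCE}^{(2)}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{How much data does a predictor need to know its own loss?}
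\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic classifier implicitly estimates the loss it will suffer on each input. Gollakota, Gopalan, Karan, Peale and Wieder showed that a separate loss predictor can beat this estimate precisely when the classifier fails certain multicalibration tests. Their equivalence has a quadratic gap, and its tests depend on the loss.

We prove a linear equivalence with second-order multicalibration, in which one class of tests serves all bounded proper losses. We use it to determine the cost of learning a predictor whose own estimates are within $\eps$, in squared error, of the best of $M$ loss predictors for every such loss. The sample complexity is
\[ \Theta\big(\eps^{-5/4}+\eps^{-1}\log M\big), \]
whereas making the multicalibration error in the original equivalence at most $\eps$ takes $\Omega(\eps^{-2})$ samples. The exponent $5/4$ is necessary even for a single loss predictor and smooth losses. Our algorithm runs in time polynomial in $M$ and $1/\eps$. Its predictor is randomized, and can be made deterministic at the cost of one logarithmic factor. In the adversarial online setting, the optimal cumulative advantage after $T$ rounds grows as $T^{1/5}$.
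\end{abstract}

\section{Introduction}

A model that outputs probabilities is often shared by users who measure its mistakes in different ways. Each would like to know where the model is going to do badly, in order to collect more labels there or to hand the decision to someone else. One option is to train a second model that predicts the loss of the first \cite{YK19}. A cheaper option is to believe the first model. If it outputs $v$ and the user's loss is $\ell$, then it expects to suffer $H_\ell(v)=\E_{y\sim\mathrm{Ber}(v)}[\ell(y,v)]$. This \emph{self-entropy} estimate needs no training and is available for every loss.

Gollakota, Gopalan, Karan, Peale and Wieder \cite{GGKPW25} compared these options through the \emph{advantage} of a loss predictor: the amount by which it lowers the squared error of the self-entropy estimate. Their main theorem (Theorem 4.1 there) states that for a proper loss and a class $\calF$ of loss predictors,
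\begin{equation}\label{eq:old}
\tfrac12\max_{f\in\calF}\adv_\ell(f)\ \le\ \MCE(\calC,p)\ \le\ \sqrt{\max_{f\in\calF'}\adv_\ell(f)}.
\end{equation}
Here $\MCE$ is multicalibration error, $\calC=\{(f-H_\ell)H_\ell':f\in\calF\}$, and $\calF'$ consists of the functions $(1-\beta)H_\ell+\beta f$ with $|\beta|\le1$, projected onto $[0,1]$. From the left inequality they derive an algorithm that makes the advantage small for all $1$-Lipschitz proper losses at once (their Theorem 5.3).

By \eqref{eq:old}, an advantage of $\eps$ corresponds to a multicalibration error anywhere between about $\eps$ and $\sqrt\eps$. For a learner, this is the difference between $\eps^{-2}$ and $\eps^{-1}$ samples. Moreover, the tests change with the loss and vanish at its ``blind spots'', where $H'_\ell=0$. We therefore ask:
\begin{center}
\emph{Which multicalibration quantity matches the advantage, and what does it cost to make it small?}
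\end{center}

\subsection{Our contributions}

\paragraph{An equivalence without the square root.}
Theorem~\ref{thm:equiv} strengthens \eqref{eq:old} in three steps. For one loss, it gives an identity from which \eqref{eq:old} follows. For all bounded proper losses together, it shows that the best advantage is within a factor of $4$ of a \emph{second-order} multicalibration error, a notion due to Okoroafor \cite{Oko26}. The tests do not depend on the loss and have no blind spots. These two steps are elementary. The third is the substantial one: up to an additive $\eps$, it suffices to pass a fixed set of $|\calF|\exp(O(\eps^{-1/4}))$ tests. A uniform cover of the entropy functions would put $\eps^{-1/2}$ in the exponent, and $\eps^{-1/4}$ is best possible.

\paragraph{The optimal sample complexity.}
Let $M=|\calF|$. Theorem~\ref{thm:upper} learns a predictor with advantage at most $\eps$ for \emph{every} bounded proper loss, continuous or not, from $O(\eps^{-5/4}+\eps^{-1}\log M)$ samples. Theorem~\ref{thm:lower} matches this up to a constant, already for the Lipschitz losses of \cite{GGKPW25}. Table~\ref{tab} compares the result with what earlier methods give. We also handle classes of finite pseudo-dimension and adversarial sequences.

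\paragraph{Deterministic predictors at a fast rate.}
The predictors in \cite{GGKPW25} are deterministic. We meet this requirement with one extra logarithmic factor. To do so we show that $N$ arbitrary second-order tests can be passed to accuracy $\eps$ by a deterministic predictor learned from $O(\eps^{-1}\log(2N)\log(1/\eps))$ samples (Lemma~\ref{lem:det}). This is a fast-rate counterpart of the derandomization theorem of Noarov and Roth \cite{NR26}, and builds on their construction.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Method & Proper losses & Predictor & Samples\\
\hline
\cite{GGKPW25} & $1$-Lipschitz & deterministic & $\tilde O(\eps^{-4}\log M)$\\
\eqref{eq:old} with \cite{NR26} & bounded & deterministic & $\tilde O(\eps^{-2}\log M)$\\
\cite{Oko26} with a uniform cover & bounded & randomized & $\tilde O(\eps^{-3/2}+\eps^{-1}\log M)$\\
Theorem~\ref{thm:upper}(a) & bounded & randomized & $O(\eps^{-5/4}+\eps^{-1}\log M)$\\
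Theorem~\ref{thm:upper}(b) & bounded & deterministic & $O((\eps^{-5/4}+\eps^{-1}\log M)\log\frac1\eps)$\\
Theorem~\ref{thm:lower} & $1$-Lipschitz & either & $\Omega(\eps^{-5/4}+\eps^{-1}\log M)$\\
\hline
\end{tabular}
\caption{Samples for advantage $\eps$ with probability $3/4$, for $M\ge2$. The first row uses empirical risk minimization as the weak learner. The next two rows are not stated in the cited papers; they are what the general theorems there give when combined with threshold tests.}
\label{tab}
\end{table}

\subsection{Takeaways from our results}

\paragraph{Accurate self-estimates are cheaper than small multicalibration error.}
Take a one-point domain, the proper loss $\ell(y,v)=y$, and the constant loss predictors $0$ and $1$. The tests in \eqref{eq:old} are $-v$ and $1-v$. So $\MCE\le\eps$ forces $|\E[y-v]|\le2\eps$, which takes $\Omega(\eps^{-2})$ samples. No multicalibration algorithm can therefore reach our rate by way of \eqref{eq:old}.

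\paragraph{Not knowing the loss has an additive price.}
For one known loss, $O(\eps^{-1}\log(2M))$ samples suffice (Section~\ref{sec:alg}). Serving all losses adds $\Theta(\eps^{-5/4})$ samples, and this term does not grow with $\calF$.

\paragraph{What remains open.}
We do not know whether deterministic predictors need the extra logarithm. Also, our algorithm enumerates $\calF$, while that of \cite{GGKPW25} only calls a weak learner for it. We do not obtain the optimal rate in that oracle model.

\paragraph{Organization.}
Sections~\ref{sec:lp} and~\ref{sec:mc} contain the definitions. Section~\ref{sec:equiv} gives the equivalence, Section~\ref{sec:upper} the algorithms and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:related} discusses related work. The longer proofs are in the appendices.

\section{Loss prediction}\label{sec:lp}

Let $\calD$ be a distribution on $\X\times\{0,1\}$ and let $p^*(x)=\E[y|x]$. The space $\X$ is standard Borel, all functions are measurable, and logarithms are natural. A deterministic predictor is a function $p:\X\to[0,1]$. A randomized predictor draws its output from a distribution $p(x)$ on $[0,1]$, independently of $y$ given $x$. In both cases $v$ denotes the output, and unmarked expectations are over $(x,y,v)$.

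A loss $\ell:\{0,1\}\times[0,1]\to[0,1]$ is \emph{proper} if $v=q$ minimizes $\E_{y\sim\mathrm{Ber}(q)}[\ell(y,v)]$ for every $q$. Let $\calL$ be the set of all such losses.

\begin{lemma}[\cite{GR07}]\label{lem:savage}
For $\ell\in\calL$, let $H_\ell(v)=v\ell(1,v)+(1-v)\ell(0,v)$ and $H'_\ell(v)=\ell(1,v)-\ell(0,v)$. Then $H_\ell:[0,1]\to[0,1]$ is concave, $H'_\ell:[0,1]\to[-1,1]$ is a nonincreasing supergradient of it, and
\[ \ell(y,v)=H_\ell(v)+(y-v)H'_\ell(v). \]
\end{lemma}

\begin{definition}[Advantage \cite{GGKPW25}]
A \emph{loss predictor} is a bounded function $h(x,v)$. Its advantage for the loss $\ell$ is
\[ \adv_\ell(h)=\E\big[(\ell(y,v)-H_\ell(v))^2-(\ell(y,v)-h(x,v))^2\big]. \]
\end{definition}

Writing $h=H_\ell+d$ and using Lemma~\ref{lem:savage} gives
\begin{equation}\label{eq:adv}
\adv_\ell(H_\ell+d)=\E\big[2d(x,v)H'_\ell(v)(y-v)-d(x,v)^2\big].
\end{equation}

Throughout, $\calF$ is a nonempty class of loss predictors with values in $[-1,1]$. We let a competitor combine a member of $\calF$ with entropy functions.

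\begin{definition}[Advantage over all losses]
Let
\begin{align*}
\calU&=\{aH_{\ell_1}+bH_{\ell_2}:\ a,b\in[-1,1],\ \ell_1,\ell_2\in\calL\},\\
\calA_\calF&=\{\beta f(x,v)+u(v):\ \beta\in[-1,1],\ f\in\calF,\ u\in\calU\},
\end{align*}
and define $\Adv(\calF,p)=\sup_{\ell\in\calL}\sup_{d\in\calA_\calF}\adv_\ell(H_\ell+d)$.
\end{definition}

The competitors $H_\ell+d$ include $\pm f$ for $f\in\calF$, the combinations $(1-\beta)H_\ell+\beta f$, and $\pm H_{\ell'}$ for every other loss $\ell'$. In particular, the entropy functions, which \cite[Theorem 5.3]{GGKPW25} requires the class to contain, do not count toward $|\calF|$. Our lower bounds use only the members of $\calF$ itself.

\paragraph{Access models.}
The input $x$ stands for everything the loss predictor sees besides $v$. The functions we construct in Section~\ref{sec:equiv} depend only on $v$ and $f(x,v)$, so that section applies to the prediction-only, input-aware and representation-aware models of \cite{GGKPW25} alike. When we learn $p$, the class $\calF$ and any representation it uses are fixed before training.

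\section{Second-order multicalibration}\label{sec:mc}

A \emph{test} is a bounded function $c(x,v)$. Multicalibration \cite{HKRR18}, in the form used in \eqref{eq:old}, asks that $\MCE(\calC,p)=\sup_{c\in\calC}|\E[c(x,v)(y-v)]|$ be small. The second-order version subtracts the size of the test from its correlation.

\begin{definition}[Second-order multicalibration error]
The \emph{gain} of a test is
\[ \gain(c,p)=\E\big[2c(x,v)(y-v)-c(x,v)^2\big]=\E\big[(y-v)^2-(y-v-c(x,v))^2\big], \]
and $\SO(\calC,p)=\sup_{c\in\calC}\gain(c,p)$.
\end{definition}

Thus the gain is the drop in squared error when $v$ is replaced by $v+c(x,v)$. The condition $\SO\le\alpha$ is the second-order multicalibration of \cite{Oko26} with parameters $(1/2,\alpha/2)$.

\section{Loss prediction advantage and second-order auditing}\label{sec:equiv}

Let $\Sigma$ be the set of nonincreasing functions $\sigma:[0,1]\to\{-1,1\}$, and let
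\[ \calC_\calF=\{d(x,v)\sigma(v):\ d\in\calA_\calF,\ \sigma\in\Sigma\}. \]
For $m=2^D$ with $D\ge1$, write $\Gamma=\{0,1/m,\dots,1\}$. The following theorem holds for an arbitrary joint distribution of $(x,y,v)$.

\begin{theorem}\label{thm:equiv}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\ell\in\calL$ and a loss predictor $f$ with values in $[0,1]$. Let $b=|\E[(f-H_\ell)H'_\ell\cdot(y-v)]|$ and $s=\E[(f-H_\ell)^2]$. With the convention $0/0=0$,
\[
\max_{|\beta|\le1}\adv_\ell\big((1-\beta)H_\ell+\beta f\big)=
\begin{cases} b^2/s & \text{if } b\le s,\\ 2b-s & \text{if } b>s.\end{cases}
\]
\item[(b)] For every class $\calF$ and predictor $p$,
\[ \tfrac14\,\SO(\calC_\calF,p)\ \le\ \Adv(\calF,p)\ \le\ \SO(\calC_\calF,p). \]
\item[(c)] For finite $\calF$ and $\eps\in(0,1]$, there is a set $\calT$ of tests with
$\log|\calT|\le\log|\calF|+O(\eps^{-1/4}+D^2)$
such that, for every distribution and every predictor with outputs in $\Gamma$,
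\[ \SO(\calC_\calF,p)\ \le\ \SO(\calT,p)+\eps. \]
\end{enumerate}
\end{theorem}

Since $b,s\le1$, the value in (a) lies between $b^2$ and $2b$. This implies \eqref{eq:old}, because $\beta=1$ gives $f$ and projecting onto $[0,1]$ cannot lower an advantage. No function of $\MCE$ alone can close the gap. To see this, let $\ell(y,v)=y$, $p\equiv0$ and $y=x\sim\mathrm{Ber}(b)$. The loss predictors $f\equiv1$ and $f=x$ both give $\MCE=b$, yet their values in (a) are $b^2$ and $b$.

The theorem is proved in Appendix~\ref{app:equiv} from three lemmas. The first turns a loss predictor into a test with no loss in value.

\begin{lemma}\label{lem:forward}
For every $\ell\in\calL$ and bounded $d$, some $\sigma\in\Sigma$ has $\gain(d\sigma,p)\ge\adv_\ell(H_\ell+d)$.
\end{lemma}
\begin{proof}
Draw $\xi$ uniformly from $[-1,1]$. Set $\sigma_\xi(v)=1$ if $H'_\ell(v)\ge\xi$, and $\sigma_\xi(v)=-1$ otherwise. Then $\sigma_\xi\in\Sigma$, $\E_\xi[\sigma_\xi(v)]=H'_\ell(v)$ and $\sigma_\xi^2=1$. By \eqref{eq:adv}, $\E_\xi[\gain(d\sigma_\xi,p)]=\adv_\ell(H_\ell+d)$.
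\end{proof}

The second goes in the other direction, using the V-shaped losses of \cite{LHSW22,KLST23}.

\begin{lemma}\label{lem:backward}
For every $\sigma\in\Sigma$ there is an $\ell\in\calL$ such that $\adv_\ell(H_\ell+d/2)=\gain(d\sigma,p)/4$ for all bounded $d$.
\end{lemma}
\begin{proof}
Choose $t\in[0,1]$ such that $\sigma=1$ below $t$ and $\sigma=-1$ above $t$. Let $\ell(y,v)=\frac12+\frac12(y-t)\sigma(v)\in[0,1]$. This loss is proper because $(q-t)\sigma(q)=-|q-t|\le(q-t)\sigma(v)$. It has $H'_\ell=\sigma/2$, and the claim follows from \eqref{eq:adv}.
\end{proof}

For part (c) we have to discretize $\calU$. Replacing $u$ by a function at distance $\gamma$ can change the gain by about $\gamma$. Suppose instead that the replacement is random and has mean $u$. Then the linear part of the gain is preserved on average, and only a variance of about $\gamma^2$ is lost. So we can work at scale $\sqrt\eps$ instead of $\eps$. The third lemma shows that unbiased covers of the required size exist.

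\begin{lemma}[Unbiased cover]\label{lem:cover}
For every integer $J\ge0$ there is a finitely supported distribution $\nu$ on functions $\Gamma\to\R$ with the following property. For each $u\in\calU$ there is a random function $\tilde u$ such that $\E[\tilde u(v)]=u(v)$ for all $v\in\Gamma$, and such that with probability one
\[ \max_{v\in\Gamma}|\tilde u(v)-u(v)|\le9\cdot4^{-J}
\qquad\text{and}\qquad \log\frac1{\nu(\tilde u)}=O(2^J+D^2). \]
\end{lemma}

The distribution $\nu$ has independent coefficients in a basis of tent functions. This will let us sum over the exponentially many tests in polynomial time.

\section{Loss prediction for all proper losses}\label{sec:upper}

We now learn a predictor with small advantage. In the online version of the problem, an adversary who knows the past chooses $(x_t,y_t)$ in round $t$. The forecaster sees $x_t$, draws $v_t$, and then sees $y_t$. The \emph{cumulative advantage} is $T$ times the value of $\Adv$ under the empirical distribution of $(x_t,y_t,v_t)_{t\le T}$.

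\begin{theorem}\label{thm:upper}
Let $|\calF|=M$, let $\eps,\delta\in(0,1/4]$, and put
\[ n_0=\frac1{\eps^{5/4}}+\frac{\log(M/\delta)}{\eps}. \]
There are algorithms that achieve each of the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] From $O(n_0)$ samples, output a randomized predictor with $\Adv(\calF,p)\le\eps$.
\item[(b)] From $O(n_0\log\frac1{\eps\delta})$ samples, output a deterministic predictor with $\Adv(\calF,p)\le\eps$.
\item[(c)] Over $T$ adversarial rounds, incur cumulative advantage $O(T^{1/5}+\log(M/\delta))$.
\end{enumerate}
Training and prediction take time $\mathrm{poly}(M,1/\eps,\log(1/\delta))$ in (a) and (b), and $\mathrm{poly}(M,T)$ in (c).
\end{theorem}

Running time counts arithmetic operations, random draws, evaluations of members of $\calF$, and comparisons of inputs in a fixed order. The proof is in Appendix~\ref{app:upper}, together with that of the following extension.

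\begin{corollary}\label{cor:pdim}
Suppose $\calF$ has pseudo-dimension $V\ge1$ on $\X\times[0,1]$ and satisfies the usual measurability conditions of VC theory. Then the sample bounds in (a) and (b) hold with $V\log(1/\eps)$ in place of $\log M$.
\end{corollary}

\subsection{Passing a weighted family of tests}\label{sec:alg}

Let $\{c_\theta\}$ be a finite family of tests with a prior $\pi$ of full support. For each $x$, let $I(x)$ be a closed interval with endpoints in $\Gamma$. We take $I(x)=[0,1]$ except when derandomizing. With $\Pi$ denoting projection, define for $v\in I(x)\cap\Gamma$ the clipped test
\[ \hat c_\theta(x,v)=\Pi_{I(x)}\big(v+c_\theta(x,v)\big)-v\ \in[-1,1]. \]
It is nonnegative at the left endpoint of $I(x)$ and nonpositive at the right endpoint. The following algorithm is a variant of the one in \cite{Oko26}, with a prior and clipping added.

\paragraph{Algorithm 1.} Set $W_0(\theta)=1$. For $t=1,\dots,n$:
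\begin{enumerate}
\item Let $\bar c_t$ be the average of the $\hat c_\theta$ with weights proportional to $\pi(\theta)W_{t-1}(\theta)$.
\item Define a randomized predictor $q_t$ as follows. Given $x$, find the least $v\in I(x)\cap\Gamma$ with $\bar c_t(x,v)\le0$. If $\bar c_t(x,v)=0$, output $v$. Otherwise $v-1/m\in I(x)$ and $\bar c_t(x,v-1/m)>0$; randomize between these two points so that $\bar c_t(x,\cdot)$ has mean zero.
\item On example $(x_t,y_t)$, draw $v_t\sim q_t(x_t)$. Set $A_t(\theta)=\hat c_\theta(x_t,v_t)(y_t-v_t)$ and $W_t(\theta)=W_{t-1}(\theta)(1+A_t(\theta)/8)$.
\end{enumerate}
Return the uniform mixture $q$ of $q_1,\dots,q_n$.

\begin{lemma}\label{lem:rand}
Against any adversary, $\E[\sum_\theta\pi(\theta)W_n(\theta)]\le e^{n/(8m)}$. On i.i.d.\ examples, with probability at least $1-\delta$, every $\theta$ satisfies
\[ G(\theta):=\E_{(x,y)\sim\calD,\ v\sim q(x)}\Big[2\hat c_\theta(x,v)(y-v)-\tfrac12\hat c_\theta(x,v)^2\Big]\le\frac{32}n\log\frac1{\pi(\theta)\delta}+\frac2m. \]
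\end{lemma}
\begin{proof}
Let $v^-$ be the smallest point in the support of $q_t(x)$. Since $\bar c_t$ has mean zero, for either label $y$,
\[ \E_{v\sim q_t(x)}[\bar c_t(x,v)(y-v)]=\E_{v\sim q_t(x)}[\bar c_t(x,v)(v^--v)]\le1/m. \]
So each round multiplies $\sum_\theta\pi(\theta)W_t(\theta)$ by at most $1+1/(8m)$ in conditional expectation. This proves the first claim.

Define $G_t(\theta)$ like $G(\theta)$, with $q_t$ in place of $q$. It is determined by the first $t-1$ rounds, and $\sum_tG_t(\theta)=nG(\theta)$. From $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$ and $A_t(\theta)^2\le\hat c_\theta(x_t,v_t)^2$, we get
\[ \E\big[(1+A_t(\theta)/8)^{-1}\mid\text{past}\big]\le1-G_t(\theta)/16\le e^{-G_t(\theta)/16}. \]
Hence $\E[e^{nG(\theta)/16}/W_n(\theta)]\le1$. By Cauchy--Schwarz,
\[ \E\sum_\theta\pi(\theta)e^{nG(\theta)/32}\le\Big(\E\sum_\theta\pi(\theta)W_n(\theta)\Big)^{1/2}\Big(\E\sum_\theta\pi(\theta)\frac{e^{nG(\theta)/16}}{W_n(\theta)}\Big)^{1/2}\le e^{n/(16m)}. \]
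Markov's inequality completes the proof.
\end{proof}

When $I\equiv[0,1]$, clipping moves $v+c_\theta$ no further from $y$, so
\begin{equation}\label{eq:clip}
\gain(c_\theta,q)\le\gain(\hat c_\theta,q)\le G(\theta).
\end{equation}
For a single known loss, \eqref{eq:adv} gives $\adv_\ell(f)\le\gain((f-H_\ell)H'_\ell,q)$. There are then only $M$ tests, and $O(\eps^{-1}\log(M/\delta))$ samples suffice.

\subsection{Removing the randomness}

Fixing the random choices of $q$ is risky at inputs of large probability. Following \cite{NR26}, we confine $q(x)$ to a confidence interval $I(x)$ for $p^*(x)$, which is narrow at such inputs. Their analysis bounds the rounding noise by about $n^{-1/2}$, which is too large for us. However, once the tests are clipped to the same intervals, the variance of the rounding noise is at most about $\E[\hat c_\theta^2]/n$, up to a logarithm. Lemma~\ref{lem:rand} leaves a spare $\frac12\E[\hat c_\theta^2]$ that pays for it.

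\begin{lemma}\label{lem:det}
Let $L\ge1$. From $2n$ samples one can learn a deterministic $p:\X\to\Gamma$ such that, with probability at least $1-3\delta$, every $\theta$ satisfies
\[ \gain(c_\theta,p)\le\frac{32+64L}n\log\frac1{\pi(\theta)\delta}+\frac{10}m+\frac{30e^{-L}}\delta. \]
\end{lemma}

The proof is in Appendix~\ref{app:det}. Both learners can also be used to post-process a given predictor $p_0$. Giving half of the prior to the test $p_0(x)-v$ ensures that the squared error rises by at most $\eps$.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all sufficiently small $\eps$ and all $M\ge1$, there is a class $\calF$ of at most $M$ loss predictors with values in $[0,1]$ for which the following holds. Suppose that under every distribution, with probability at least $3/4$, a learner outputs a possibly randomized predictor with $\adv_\ell(f)\le\eps$ for all $f\in\calF$ and all $1$-Lipschitz strictly proper $\ell\in\calL$. Then it uses
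\[ \Omega\big(\eps^{-5/4}+\eps^{-1}\log M\big) \]
samples. Moreover, there is a single loss predictor against which every online forecaster has worst-case expected cumulative advantage $\Omega(T^{1/5})$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For the term $\eps^{-5/4}$ we fix one loss predictor, which believes that $p^*(x)=x$. The truth is $p^*(x)=x+u(x)$ for a small smooth $u$. We then perturb the \emph{loss} in such a way that this fixed loss predictor becomes nearly exact. To compete with it the learner has to estimate $u$, which is a nonparametric regression problem.

The theorem also shows that the exponent in Theorem~\ref{thm:equiv}(c) is optimal for $m\ge1/\eps$. Given any set $\calT$ with the property in (c), Lemma~\ref{lem:rand} with the uniform prior gives advantage $O(\eps)$ from $O(\eps^{-1}\log(2|\calT|))$ samples. So $\log|\calT|=\Omega(\eps^{-1/4})$ is necessary for some class with $|\calF|=1$.

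\section{Related work}\label{sec:related}

\paragraph{Loss prediction and calibration.}
The model, the self-entropy baseline and the connection to multicalibration are from \cite{GGKPW25}. The computation \eqref{eq:adv} is implicit in their proofs, and they suggest using several losses to avoid blind spots. Relations between calibration and the improvement available from post-processing appear in \cite{HKRR18,GHKRS23,BGHN23}. The decomposition of $H'_\ell$ into thresholds comes from \cite{LHSW22,KLST23} and underlies proper calibration \cite{OKK25}.

\paragraph{Rates for multicalibration and omniprediction.}
Multicalibration measured by expected calibration error needs $\tilde\Theta(\eps^{-3})$ samples for polynomially many groups \cite{CLNR26}. Noarov and Roth \cite{NR26} pass $N$ first-order tests with a deterministic predictor from $\tilde O(\eps^{-2}\log N)$ samples. The confidence intervals and rounding cells in Lemma~\ref{lem:det} are their ideas; we add the clipping and the analysis at rate $1/n$. Okoroafor \cite{Oko26} obtains fast rates for second-order multicalibration with randomized predictors and applies them to swap-agnostic learning. Lemma~\ref{lem:rand} is a version of that result, included for completeness. Its ingredients go back to defensive forecasting \cite{VTS05} and the Prod update \cite{CMS07}.

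Liu, Luo and Ratliff \cite{LLR26} show that online omniprediction has regret $\tilde\Theta(T^{1/3})$ for all Lipschitz proper losses, and linear regret for all bounded proper losses. Like ours, their lower bounds keep the benchmarks fixed and vary the loss. They compare the losses that predictors incur, while we compare estimates of the loss. Our tests evaluate $H'_\ell$ only at the learner's own output, which is why discontinuous losses cause no difficulty.

\paragraph{Nonparametric regression.}
Bounded convex Lipschitz functions on an interval have metric entropy $\Theta(\gamma^{-1/2})$ at scale $\gamma$ \cite{Bro76}. The corresponding regression rates, $n^{-4/5}$ offline and $T^{1/5}$ online, are classical and are usually reached by chaining or smoothing \cite{Tsy09,RS14,GG15}. Lemma~\ref{lem:cover} does the work of chaining here. Paying only the variance of an unbiased approximation is the idea behind Maurey's empirical method \cite{Pis81}. We make no smoothness assumption on $p^*$ or $\calF$: the nonparametric class in our problem is the set of entropy functions.

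\begin{thebibliography}{GGKPW25}
\small
\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.
\bibitem[BGHN23]{BGHN23} J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. When does optimizing a proper loss yield calibration? In \emph{NeurIPS}, 2023.
\bibitem[Bro76]{Bro76} E.~M. Bronshtein. $\epsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17, 1976.
\bibitem[CLNR26]{CLNR26} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
\bibitem[CMS07]{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[GG15]{GG15} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.
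\bibitem[GGKPW25]{GGKPW25} A.~Gollakota, P.~Gopalan, A.~Karan, C.~Peale, and U.~Wieder. When does a predictor know its own loss? arXiv:2502.20375, 2025.
\bibitem[GHKRS23]{GHKRS23} I.~Globus-Harris, D.~Harrison, M.~Kearns, A.~Roth, and J.~Sorrell. Multicalibration as boosting for regression. In \emph{ICML}, 2023.
\bibitem[GR07]{GR07} T.~Gneiting and A.~E. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102(477), 2007.
\bibitem[HKRR18]{HKRR18} U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
\bibitem[KLST23]{KLST23} R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng. U-calibration: Forecasting for an unknown agent. In \emph{COLT}, 2023.
\bibitem[LHSW22]{LHSW22} Y.~Li, J.~D. Hartline, L.~Shan, and Y.~Wu. Optimization of scoring rules. In \emph{EC}, 2022.
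\bibitem[LLR26]{LLR26} J.~Liu, H.~Luo, and L.~J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.
\bibitem[NR26]{NR26} G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
\bibitem[OKK25]{OKK25} P.~Okoroafor, R.~Kleinberg, and M.~P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.
\bibitem[Oko26]{Oko26} P.~Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.
\bibitem[Pis81]{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[RS14]{RS14} A.~Rakhlin and K.~Sridharan. Online non-parametric regression. In \emph{COLT}, 2014.
\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[VTS05]{VTS05} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
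\bibitem[YK19]{YK19} D.~Yoo and I.~S. Kweon. Learning loss for active learning. In \emph{CVPR}, 2019.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:equiv}}

\subsection{Proof of Lemma~\ref{lem:cover}}

\paragraph{Expansion in tents.}
For $0\le j<D$, a dyadic interval of level $j$ is one of the $2^j$ intervals $K=[i2^{-j},(i+1)2^{-j}]$ in $[0,1]$. Let $\Delta_K$ be the tent function that vanishes outside $K$ and rises linearly to $1$ at its midpoint. For $K=[a,b]$, put $\alpha_K(u)=u(\frac{a+b}2)-\frac{u(a)+u(b)}2$. Refining the linear interpolant of $u$ one level at a time gives
\begin{equation}\label{eq:tents}
u(v)=(1-v)u(0)+vu(1)+\sum_K\alpha_K(u)\Delta_K(v)\qquad(v\in\Gamma).
\end{equation}
For an entropy function $H$ we have $\alpha_K(H)=2^{-j}(s^-_K-s^+_K)/4$, where $s^-_K$ and $s^+_K$ are the chord slopes on the left and right halves of $K$. These slopes lie in $[-1,1]$ and do not increase from left to right. So the coefficients of level $j$ are nonnegative and sum to at most $2^{-j-1}$. Consequently,
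\begin{equation}\label{eq:level}
\sum_{K\text{ of level }j}|\alpha_K(u)|\le2^{-j}\qquad\text{for all }u\in\calU.
\end{equation}

\paragraph{Rounding.}
Set
\[ \gamma_j=4^{-J}2^{-\lfloor|j-J|/2\rfloor},\qquad \lambda_j=4^{-j}/\gamma_j, \]
and note that $\sum_j\gamma_j\le8\cdot4^{-J}$. Round $u(0),u(1)\in[-2,2]$ at random to adjacent multiples of $4^{-J}$, preserving their means. At level $j$, list the coefficients as $\alpha_1,\alpha_2,\dots$, let $S_i=\sum_{i'\le i}|\alpha_{i'}|/\gamma_j$, draw $\xi$ uniformly from $[0,1)$, and put
\[ \kappa_i=\mathrm{sign}(\alpha_i)\big(\lfloor S_i+\xi\rfloor-\lfloor S_{i-1}+\xi\rfloor\big). \]
Then $\E[\gamma_j\kappa_i]=\alpha_i$ and $|\gamma_j\kappa_i-\alpha_i|\le\gamma_j$. By telescoping and \eqref{eq:level}, $\sum_i|\kappa_i|\le2^j\lambda_j+1$.

Define $\tilde u$ by \eqref{eq:tents}, with the rounded endpoint values and the coefficients $\gamma_j\kappa_K$. It has mean $u$ on $\Gamma$. At most one tent of each level is nonzero at any point, so $|\tilde u-u|\le4^{-J}+\sum_j\gamma_j\le9\cdot4^{-J}$ on $\Gamma$.

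\paragraph{The distribution $\nu$.}
Draw the two endpoint values uniformly from $4^{-J}\mathbb Z\cap[-2,2]$. For each $K$ of level $j$, draw an integer $\kappa_K$ with $|\kappa_K|\le2^j\lambda_j+1$, with probability proportional to $(1+1/\lambda_j)^{-|\kappa_K|}$. All draws are independent, and $\nu$ is the law of the resulting function.

The normalizing constant at level $j$ is at most $\sum_{\kappa\in\mathbb Z}(1+1/\lambda_j)^{-|\kappa|}=1+2\lambda_j$. So the endpoints contribute $O(1+J)$ to $\log(1/\nu(\tilde u))$, and level $j$ contributes at most
\[ 2^j\log(1+2\lambda_j)+(2^j\lambda_j+1)\log(1+1/\lambda_j). \]
We bound this using $\log(1+z)\le z$. If $j=J-i$ with $i\ge0$, then $1\le\lambda_j\le8^i$, and the contribution is $O(2^{J-i}(1+i))$. If $j=J+i$ with $1\le i<D$, then $\lambda_j\ge4^{-i}$ and $2^j\lambda_j\le2^{J-i/2}$, and the contribution is $O((2^{J-i/2}+1)(1+i))$. The total is $O(2^J+D^2)$. \qed

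\subsection{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

For (a), apply \eqref{eq:adv} with $d=\beta(f-H_\ell)$. With the better sign of $\beta$, the advantage is $2|\beta|b-\beta^2s$. Maximizing over $|\beta|\le1$ gives the formula.

For (b), the upper bound is Lemma~\ref{lem:forward}. The lower bound follows from Lemma~\ref{lem:backward}, since $d\in\calA_\calF$ implies $d/2\in\calA_\calF$.

For (c), let $J$ be the least integer with $100\cdot16^{-J}\le\eps$, so that $2^J=O(\eps^{-1/4})$. For $\theta=(f,\tilde\beta,\sigma,\tilde u)$, define on $\X\times\Gamma$ the test
\[ c_\theta(x,v)=\big(\tilde\beta f(x,v)+\tilde u(v)\big)\sigma(v). \]
Let $\pi$ draw the four components independently: $f$ uniformly from $\calF$, $\tilde\beta$ uniformly from $4^{-J}\mathbb Z\cap[-1,1]$, $\sigma$ uniformly from the $m+2$ restrictions of $\Sigma$ to $\Gamma$, and $\tilde u$ from $\nu$.

Take any $c=(\beta f+u)\sigma\in\calC_\calF$. Round $\beta$ without bias to an adjacent multiple $\tilde\beta$ of $4^{-J}$, and round $u$ by Lemma~\ref{lem:cover}. The resulting random index $\theta$ always satisfies
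\begin{equation}\label{eq:Lambda}
\log\frac1{\pi(\theta)}\le\Lambda:=\log|\calF|+C(\eps^{-1/4}+D^2)
\end{equation}
for an absolute constant $C$. Let $\calT$ consist of all tests whose index satisfies \eqref{eq:Lambda}. There are at most $e^\Lambda$ of them.

At every $(x,v)\in\X\times\Gamma$ we have $\E_\theta[c_\theta]=c$ and $|c_\theta-c|\le10\cdot4^{-J}$. Therefore $\E_\theta[c_\theta^2]\le c^2+\eps$, and
\[ \gain(c,p)\le\E_\theta[\gain(c_\theta,p)]+\eps\le\SO(\calT,p)+\eps. \]
Taking the supremum over $c$ proves (c). \qed

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:det}}\label{app:det}

\paragraph{The learner.}
Identify $\X$ with a Borel subset of $\R$. The first $n$ samples divide it into at most $2n+1$ \emph{cells}: the observed points, and the open gaps between and beyond them. On the gaps set $I(x)=[0,1]$. Suppose $x$ is observed $N_x\ge1$ times. Round its mean label and the radius $\sqrt{L/N_x}$ down to multiples of $1/m$, call the results $a_x$ and $\rho_x$, and set $I(x)=[a_x-\rho_x,a_x+\rho_x]\cap[0,1]$.

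Run Algorithm 1 with these intervals on the other $n$ samples to obtain $q$. For each cell $B$ draw an independent uniform seed $\xi_B\in(0,1)$. For $x\in B$, let $p(x)$ be the $\xi_B$-quantile of $q(x)$. Once the seeds are drawn, $p$ is deterministic. Over the choice of seeds, $p(x)$ has law $q(x)$.

\paragraph{Few inputs are bad.}
Let $w_B$ be the probability of cell $B$ and let $r_B$ be the length of its interval. Call $B$ \emph{heavy} if $w_Br_B^2>\tau:=8L/n$, and \emph{light} otherwise. Let $\mu(x)=\Pi_{I(x)}(p^*(x))$ and $\zeta(x)=|p^*(x)-\mu(x)|$. Call $x$ \emph{bad} if its cell is heavy or $\zeta(x)>2/m$. A fixed $x$ can be bad in three ways.
\begin{itemize}
\item It lies in a heavy gap. Then the part of the gap on one side of $x$, including $x$, has probability more than $4L/n$. That part contains the shortest closed interval that extends from $x$ in that direction and has probability at least $4L/n$. This interval does not depend on the sample, and it contains no sample point. So this case has probability at most $2e^{-4L}$.
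\item It is observed and $B=\{x\}$ is heavy. Since $r_B^2\le\min\{1,4L/N_x\}$, this requires $nw_B>8L$ and $N_x<nw_B/2$. By the Chernoff bound, the probability is at most $e^{-L}$.
\item It is observed and $\zeta(x)>2/m$. Then its mean label differs from $p^*(x)$ by more than $\sqrt{L/N_x}$. By Hoeffding's inequality given $N_x$, the probability is at most $2e^{-2L}$. (A point of probability zero is almost surely unobserved.)
\end{itemize}
Let $\omega$ be the probability under $\calD$ of the set of bad inputs. By Fubini's theorem its expectation is at most $5e^{-L}$. So $\omega\le5e^{-L}/\delta$ with probability at least $1-\delta$. Note also that $\E_x[\zeta(x)]\le2/m+\omega$.

\paragraph{The effect of rounding.}
Condition on the cells, the intervals and $q$, and fix $\theta$. Write $c=c_\theta$ and $\hat c=\hat c_\theta$. For $v\in I(x)\cap\Gamma$, let
\[ z(x,v)=(\mu-v)^2-(\mu-v-\hat c)^2=2\hat c\,(\mu-v)-\hat c^2. \]
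Projection does not increase distances, so $|\mu-v-\hat c|\le|p^*-v-c|$. Also $(p^*-v)^2\le(\mu-v)^2+2\zeta$. Hence $2c\,(p^*-v)-c^2\le z+2\zeta$, and
\begin{equation}\label{eq:cells}
\gain(c,p)\le\sum_BZ_B+2\E_x[\zeta],\qquad\text{where } Z_B=\E_x[\mathbf 1_B(x)\,z(x,p(x))].
\end{equation}
Let $S_B=\E_x[\mathbf 1_B(x)\,\hat c(x,p(x))^2]$. The points $\mu$, $v$ and $v+\hat c$ all lie in $I(x)$, so on $B$ we have $|z|\le r_B^2$ and $|z|\le2r_B|\hat c|$. For a light cell, these bounds and Cauchy--Schwarz give
\[ |Z_B|\le\tau,\qquad Z_B^2\le4r_B^2w_BS_B\le4\tau S_B. \]
Put $\eta=1/(8\tau)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
\[ \E_{\xi_B}[e^{\eta Z_B}]\le\exp\Big(\eta\E_{\xi_B}\big[Z_B+\tfrac12S_B\big]\Big). \]
The seeds are independent. So by Markov's inequality, except with probability $\pi(\theta)\delta$,
\begin{equation}\label{eq:light}
\sum_{B\text{ light}}Z_B\le\sum_{B\text{ light}}\E_{\xi_B}\big[Z_B+\tfrac12S_B\big]+8\tau\log\frac1{\pi(\theta)\delta}.
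\end{equation}
The heavy cells have total probability at most $\omega$, and $|z|\le1$. Extending both sums in \eqref{eq:light} to all cells therefore costs at most $2\omega$. The full sum on the right is
\[ \E_{x,\ v\sim q(x)}\big[2\hat c\,(\mu-v)-\tfrac12\hat c^2\big]\le G(\theta)+2\E_x[\zeta]. \]
Combining this with \eqref{eq:cells} and the bound on $\E_x[\zeta]$ gives
\[ \gain(c_\theta,p)\le G(\theta)+\frac{64L}n\log\frac1{\pi(\theta)\delta}+\frac8m+6\omega. \]
By a union bound, this holds for all $\theta$ with probability at least $1-\delta$. Lemma~\ref{lem:rand}, applied conditionally on the first sample, and the bound on $\omega$ complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $m$ be the least power of two that is at least $100/\eps$. Take the tests $c_\theta$, the prior $\pi$ and the set $\calT$ from Appendix~\ref{app:equiv}, at accuracy $\eps/2$. We run the algorithms on the whole support of $\pi$. Since $D^2=O(\eps^{-1/4})$, we have $\Lambda=\log M+O(\eps^{-1/4})$. By Theorem~\ref{thm:equiv},
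\begin{equation}\label{eq:reduce}
\Adv(\calF,p)\le\SO(\calT,p)+\eps/2.
\end{equation}

\paragraph{Sample bounds.}
For (a), run Algorithm 1 with $I\equiv[0,1]$. By Lemma~\ref{lem:rand} and \eqref{eq:clip},
\[ \SO(\calT,q)\le32(\Lambda+\log(1/\delta))/n+2/m, \]
which is at most $\eps/2$ for some $n=O(n_0)$. For (b), apply Lemma~\ref{lem:det} with $\delta/3$ in place of $\delta$ and $L=\log(900/(\eps\delta))$. Its last two terms are at most $\eps/10$ each. On $\calT$, its first term is at most $\eps/4$ for some $n=O(Ln_0)$.

\paragraph{The online bound.}
Use the same construction with $\eps=T^{-4/5}$, and run Algorithm 1 for $T$ rounds with $I\equiv[0,1]$. By Lemma~\ref{lem:rand} and Markov's inequality, with probability at least $1-\delta$ every test in $\calT$ has
\[ \log W_T(\theta)\le\Lambda+\log(1/\delta)+T/(8m). \]
Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[ 16\log W_T(\theta)\ge\sum_t\big(2A_t(\theta)-\hat c_\theta(x_t,v_t)^2\big). \]
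As in \eqref{eq:clip}, the right side is at least $T$ times the empirical gain of $c_\theta$. Applying \eqref{eq:reduce} to the empirical distribution bounds the cumulative advantage by
\[ 16(\Lambda+\log(1/\delta))+2T/m+T\eps/2=O(T^{1/5}+\log(M/\delta)). \]

\paragraph{Running time.}
It suffices to evaluate $\bar c_t(x,v)$ in polynomial time. Enumerate the polynomially many triples $(f,\tilde\beta,\sigma)$. Given a triple, each factor of $W_{t-1}(\theta)$ depends on $\tilde u$ through its value at a single grid point, and so does $\hat c_\theta(x,v)$. The numerator and denominator of $\bar c_t(x,v)$ thus reduce to expressions of the form
\[ \E_{\tilde u\sim\nu}\prod_{v'\in\Gamma}g_{v'}(\tilde u(v')) \]
with efficiently computable $g_{v'}$.

For a dyadic interval $K$, let $R_K(a,b)$ be the expectation of the product over the grid points interior to $K$, given that $\tilde u$ takes the values $a,b$ at its endpoints. If $K$ has length $1/m$, then $R_K=1$. Otherwise let $K$ have level $j$, midpoint $v'$ and halves $K_0,K_1$. Coarser tents are affine on $K$ and the coefficients are independent, so
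\[ R_K(a,b)=\E_{\kappa_K}\big[g_{v'}(h)\,R_{K_0}(a,h)\,R_{K_1}(h,b)\big],\qquad h=\tfrac{a+b}2+\gamma_j\kappa_K. \]
The desired expression is the average of $g_0(a)g_1(b)R_{[0,1]}(a,b)$ over the endpoint values. Every value of a function in the support of $\nu$ is a multiple of $2^{-3J-2D}$, and has magnitude at most $2+\sum_j\gamma_j(2^j\lambda_j+1)\le12$. So this dynamic program has $\mathrm{poly}(1/\eps)$ states and transitions. \qed

\subsection{Proof of Corollary~\ref{cor:pdim}}

The grid $\Gamma$ above depends only on $\eps$. Let $\bar f=\eps\lfloor f/\eps\rfloor$. For a set $S$ of $k\ge V$ inputs, the restriction of $\bar f$ to $S\times\Gamma$ is determined by $O(k/\eps^2)$ threshold comparisons. By Sauer's lemma there are at most $P(k)=(Ck/(V\eps^2))^V$ such restrictions, for an absolute constant $C$. Hence the sets
\[ \{x:\ \bar f(x,v)\ne\bar g(x,v)\text{ for some }v\in\Gamma\},\qquad f,g\in\calF, \]
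have growth function at most $P(k)^2$. The double sampling bound \cite{BEHW89} says that, for $k\ge8/\eps$, the chance that one of these sets has probability more than $\eps$ and misses $k$ random inputs is at most $2P(2k)^2\,2^{-\eps k/2}$. This is at most $\delta$ for some $k=O((V\log(1/\eps)+\log(1/\delta))/\eps)$.

Draw that many inputs, and let $\calF_0\subseteq\calF$ contain one function for each restriction. Then $\log|\calF_0|=O(V\log(1/\eps)+\log(1/\delta))$. With probability at least $1-\delta$, each $f\in\calF$ is within $\eps$ of its representative at all $v\in\Gamma$, outside a set of inputs of probability $\eps$. Since $|d|\le3$ on $\calA_\calF$, equation \eqref{eq:adv} gives $\Adv(\calF,p)\le\Adv(\calF_0,p)+O(\eps)$ for every predictor with outputs in $\Gamma$. Apply Theorem~\ref{thm:upper} to $\calF_0$ with fresh samples, and rescale $\eps$ and $\delta$ by constants. \qed

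\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

We use a standard form of Assouad's argument (see \cite{Tsy09}).

\begin{lemma}\label{lem:assouad}
Fix distinct inputs $x_1,\dots,x_k$, numbers $z_i\in[1/4,3/4]$, and $0<a\le1/8$. For $s\in\{-1,1\}^k$, let $\calD_s$ have uniform marginal on these inputs and $p^*(x_i)=z_i+as_i$. Draw $s$ uniformly and give a learner $n\le k/(500a^2)$ samples from $\calD_s$. Then the error $R=\E_{x,v}[(p^*(x)-v)^2]$ of its predictor satisfies
\[ \E[R]\ge2a^2/5\qquad\text{and}\qquad\Pr[R\ge a^2/8]>1/4. \]
\end{lemma}
\begin{proof}
Guess $s_i=1$ if $\E[v|x_i]\ge z_i$, and $s_i=-1$ otherwise. Let $\phi$ be the fraction of wrong guesses. By Jensen's inequality, $R\ge a^2\phi$. If two sign vectors differ in one coordinate, the KL divergence between their sample laws is at most $\frac nk\cdot\frac{(2a)^2}{7/64}\le0.08$. By Pinsker's inequality, their total variation distance is at most $1/5$. So each guess is wrong with probability at least $2/5$. Thus $\E[\phi]\ge2/5$, and $\Pr[\phi\ge1/8]\ge2/5-1/8>1/4$.
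\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a loss $\ell$, let $f^*(x,v)=\E[\ell(y,v)|x,v]=H_\ell(v)+(p^*(x)-v)H'_\ell(v)$. The bias--variance decomposition gives
\begin{equation}\label{eq:bv}
\adv_\ell(f)=\E\big[H'_\ell(v)^2(p^*(x)-v)^2\big]-\E\big[(f^*-f)^2\big].
\end{equation}
Our base loss is the squared loss with an offset that removes its blind spot:
\[ \ell_0(y,v)=\tfrac18+\tfrac y2+\tfrac14(y-v)^2\in[\tfrac18,\tfrac78]. \]
Its entropy $H_0$ has $H_0'(v)=\frac34-\frac v2\in[\frac14,\frac34]$. We prove the two terms of the bound separately. The theorem follows by using the class that gives the larger one.

\paragraph{The term $\eps^{-5/4}$.}
Let $\X=[0,1]$, and let $\calF$ contain only
\[ f(x,v)=x\,\ell_0(1,v)+(1-x)\,\ell_0(0,v)=H_0(v)+(x-v)H_0'(v). \]
For $k\ge1$, take $x_i=z_i=\frac14+\frac{i-1/2}{2k}$ and $a=a_0/k^2$ in Lemma~\ref{lem:assouad}. Fix a smooth function $\chi$ supported in $(-1/4,1/4)$ with $\chi(0)=1$, and set
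\[ u_s(v)=a\sum_is_i\,\chi(k(v-x_i)),\qquad w_s=u_sH_0',\qquad H_s=H_0-w_s. \]
The bumps have disjoint supports, and $p^*(x)=x+u_s(x)$ on the support of $\calD_s$. The function $u_s$ and its first two derivatives are $O(ak^2)=O(a_0)$. So we can fix an absolute constant $a_0\le1/8$ for which $|u_s'|$, $|w_s|$, $|w_s'|$ and $|w_s''|$ are all at most $1/200$.

Let $\ell_s(y,v)=H_s(v)+(y-v)H_s'(v)$. We have $H_s''\in[-1,-1/4]$ and $\partial_v\ell_s=(y-v)H_s''$, so $\ell_s$ is strictly proper and $1$-Lipschitz. It is within $1/100$ of $\ell_0$, so it lies in $\calL$. Also $H_s'\ge1/5$.

Under $\calD_s$ and $\ell_s$,
\[ f^*(x,v)-f(x,v)=\big(u_s(x)-u_s(v)\big)H_0'(v)-(p^*(x)-v)\,w_s'(v). \]
Since $|x-v|\le|p^*(x)-v|+a$, the right side has magnitude at most $(|p^*(x)-v|+a)/100$. By \eqref{eq:bv}, every predictor satisfies
\begin{equation}\label{eq:lb}
\adv_{\ell_s}(f)\ge\frac R{25}-\frac{R+a^2}{5000}\ge\frac R{26}-\frac{a^2}{5000}.
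\end{equation}
If $R\ge a^2/8$, this exceeds $a^2/250$. Let $k$ be the largest integer with $a_0/k^2\ge16\sqrt\eps$. Then $k=\Theta(\eps^{-1/4})$ and $a^2/250>\eps$. By Lemma~\ref{lem:assouad}, a learner with at most $k/(500a^2)=\Theta(\eps^{-5/4})$ samples fails with probability more than $1/4$ under some $\calD_s$.

\paragraph{The term $\eps^{-1}\log M$.}
For $M\ge2$, take $k=\lfloor\log_2M\rfloor$, $z_i=1/2$ and $a=16\sqrt\eps$. Let $f_s$ be the conditional expected loss $f^*$ for $\ell_0$ under $\calD_s$, and let $\calF=\{f_s:s\in\{-1,1\}^k\}$. Under $\calD_s$, equation \eqref{eq:bv} gives $\adv_{\ell_0}(f_s)\ge R/16$, which is at least $2\eps$ when $R\ge a^2/8$. By Lemma~\ref{lem:assouad}, the learner needs $\Omega(k/\eps)$ samples.

\paragraph{The online bound.}
Use the first construction with the least $k\ge1$ such that $T\le k/(500a^2)=k^5/(500a_0^2)$. Then $k=O(T^{1/5})$. Draw $s$ uniformly and present i.i.d.\ examples from $\calD_s$. In each round the forecaster uses a randomized predictor learned from fewer than $T$ samples. By Lemma~\ref{lem:assouad} and \eqref{eq:lb}, the expected advantage of $f$ for $\ell_s$ in that round is at least $a^2(1/65-1/5000)$. Summing over the rounds gives $\Omega(Ta^2)=\Omega(T^{1/5})$.
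\end{proof}

\end{document}
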